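# Transportability from a learned equivalence class of selection diagrams with latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportability theory decides when a causal effect in one domain can be computed from data collected in others. It requires the selection diagram, whereas discovery algorithms return only an equivalence class of such diagrams, the S-PAG. Li, Jaber and Bareinboim left transportability from this class open. We give a sound and complete polynomial-time algorithm for effects $P(y\mid do(x))$, with arbitrary latent confounding and unknown domain differences.

We assume positive discrete distributions, a shared acyclic diagram and no selection bias. Each source supplies observational data or a soft intervention with unknown targets, and some sources may also supply a randomized experiment on $X$. The target needs no data of its own if it is related to the sources by, for example, a factorial design or a tree.

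In this setting, an effect is transportable from the class exactly when it is transportable in every member, and one formula then serves them all. For predicting a soft experiment in a design that varies each factor separately, the S-PAG is as informative as the true diagram. If sources can instead experiment only on arbitrary given sets of variables, the problem is coNP-hard.

## 1 Introduction

An experiment is often run in one laboratory or species in order to learn about another. A selection diagram records the causal structure and the mechanisms that differ between the domains [2]. Given this diagram, complete algorithms decide whether an effect can be transported [3–6].

The diagram is rarely known. Independences within distributions and invariances across them determine it only up to an equivalence class (EC), represented by an S-PAG [1, 7]. Li, Jaber and Bareinboim [1] identify transportability from this class as the missing step in a data-driven analysis of several domains.

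There are two difficulties. The members of the class disagree about the direction of edges, about confounding, and about which mechanisms change. Moreover, a formula for each member is not enough, because different formulas may give different answers on the same data. Teh [10] shows that this happens when there are no latent confounders and the domain differences are given, and solves that case.

With latent confounders, complete results cover identification from a single distribution [8, 9]. Other work uses learned invariances to find stable predictors [11, 12], or predicts new combinations of interventions from a given factorization [13]. Table 1 places the present result among the complete ones.

| Graph | Confounders | Domain differences | Complete result |
|---|---|---|---|
| known | yes | given | [3–6] |
| EC | yes | single domain | [8, 9] |
| EC | no | given | [10] |
| EC | yes | learned | Thms. 1 and 2 |

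Table 1: Complete criteria for identification and transport. The last row concerns unconditional effects under the setup of Section 1.1.

Our contributions are the following.

1. **Characterization.** We give a graphical condition that is necessary and sufficient for transportability from an S-PAG, when each source either randomizes the treatment or runs no hard experiment.
2. **Algorithm.** S-TR tests the condition in polynomial time and returns one formula valid throughout the class.
3. **Cost of learning the diagram.** For soft experiments in suitable designs, learning the diagram loses nothing. For limited hard experiments, a problem that is polynomial given the diagram [5] becomes coNP-hard.

All proofs are in the Appendix.

### 1.1 Preliminaries and Notation

**Causal diagrams.** $G$ is an acyclic graph on the observed variables $V$, with directed and bidirected edges. Bidirected edges stand for independent latent variables $L$. A set is *connected* if its own bidirected edges connect it. The *districts* of the induced subgraph $G[T]$ are its maximal connected sets. The c-factor of $T\subseteq V$ is
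$$Q[T]=\mathbb E_L\prod_{v\in T}P(v\mid pa(v),L_v),$$
where $L_v$ denotes the latent parents of $v$. It is the distribution of $T$ when all other variables are set by intervention. It depends only on $T$ and its parents, and it factorizes over the districts of $G[T]$. If $W\subseteq T$ has no child in $T\setminus W$, then $\sum_WQ[T]=Q[T\setminus W]$ [14].

**Ancestral graphs.** We use maximal ancestral graphs (MAGs) and partial ancestral graphs (PAGs) as in [16, 17]. A PAG has edges ∘–∘, ∘→, → and ↔, and $*$ denotes any mark. A *collider path* is a path whose interior nodes are all colliders; a single edge counts. In a MAG or PAG, $u\to v$ is *visible* if some node not adjacent to $v$ has a collider path into $u$ whose interior nodes are parents of $v$ [18].

**Multi-domain setup.**

1. **Regimes.** A regime is a domain together with a possibly empty soft intervention. $E$ is the finite set of observed regimes. The target regime $t$ may or may not belong to $E$.
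2. **Query.** We seek $P^t(y\mid do(x))$ for disjoint $X,Y\subseteq V$. The set $X$ may be empty.
3. **Data.** Each $e\in E$ supplies $P^e(V)$. Each $e$ in a subset $E_X\subseteq E$ also supplies $P^e(V\setminus X\mid do(x))$, and possibly any further hard experiments.
4. **Selection diagram.** This is a pair $(G,\rho)$, where each $\rho_v$ is an equivalence relation on $E\cup\{t\}$. In a model of the diagram, regimes related by $\rho_v$ use the same mechanism for $v$. Write $\rho_C=\bigcap_{v\in C}\rho_v$.
5. **Relations among regimes.** Every $\rho_v$ belongs to a given family $\mathcal K$ of equivalence relations that is closed under intersection. If nothing is known, $\mathcal K$ contains all of them.
6. **Equivalence class.** For each pair $e\ne f$ in $E$, add a root $S^{ef}$ pointing to every $v$ with $(e,f)\notin\rho_v$. The MAG of this augmented graph is the S-MAG. Diagrams with Markov equivalent S-MAGs form a class, and the S-PAG $\mathcal P$ shows their common adjacencies and marks.

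The nodes $S^{ef}$ play the role of both the S-nodes and the F-nodes of [1], with all intervention targets treated as unknown. Under faithfulness, Ψ-FCI learns $\mathcal P$ [7].

## 2 Transportability under Multi-domain Markov Equivalence

**Assumption** (Shared structure). All regimes have the same causal diagram and the same law of $L$, and there is no selection bias. A change in a latent variable is represented by changes in the mechanisms of its children. □

**Assumption** (Positivity). The observed variables have finite state spaces of unrestricted size. The distribution of $V$ is strictly positive in every regime. □

**Definition 2.1** (Transportability). The query is *transportable from* $\mathcal P$ if any two models whose diagrams lie in the class, and which produce the same data, give it the same value. Transportability *in a diagram* is defined in the same way, with both models taken from that diagram. □

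### 2.1 Sources for a mechanism

Let $\pi_v$ relate $e,f\in E$ when $e=f$ or $S^{ef}$ is not adjacent to $v$ in $\mathcal P$.

**Definition 2.2** (Sources). Let $\kappa_v$ be the intersection of all members of $\mathcal K$ that contain $\pi_v$. Set
$$\operatorname{src}(v)=\{e\in E:(e,t)\in\kappa_v\},\qquad \operatorname{src}(C)=\bigcap_{v\in C}\operatorname{src}(v).\qquad\square$$

**Lemma 1.** Every member $(G,\rho)$ of the class satisfies $\kappa_v\subseteq\rho_v$. Conversely, let $M$ be a MAG that is Markov equivalent to the S-MAGs of the class and in which the S-nodes have only outgoing edges. Then $(M[V],\kappa)$ is a member with S-MAG $M$. □

Thus $\operatorname{src}(v)$ consists of the regimes that share the mechanism of $v$ with the target in every member.

**Example 1.** In each of the following cases, the sources are computable in polynomial time.

- *Observed target.* If $t\in E$, then $\operatorname{src}(v)$ is the $\pi_v$-class of $t$.
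- *Factorial design.* A regime is a vector of factor levels, such as a domain and one on/off switch per intervention. Each mechanism distinguishes some levels of each factor, so $\mathcal K$ consists of the products of equivalence relations on levels. To obtain $\kappa_v$, merge the levels $e_k$ and $f_k$ for every factor $k$ and every $(e,f)\in\pi_v$.
- *Tree of domains.* Regimes are vertices of a known tree, and a mechanism that changes along a branch is replaced by a new one. Then $\mathcal K$ consists of the relations obtained by deleting branches. For $t\notin E$, $\operatorname{src}(v)$ is the $\pi_v$-class with members on two different sides of $t$, and is empty if there is no such class. □

### 2.2 Buckets and blocks

A *bucket* is a component of $V$ under ∘–∘ edges [8]. The *bucket graph* has an edge $B\to B'$ if $\mathcal P$ has an edge → or ∘→ from $B$ to $B'$. It has $B\leftrightarrow B'$ if $\mathcal P$ has a bidirected edge between them. This graph is acyclic (Lemma 2). Fix a topological order of it, and let $V_{<B}$ be the union of the buckets before $B$.

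**Definition 2.3** (Blocks). For $T\subseteq V$, restrict the bucket graph to the buckets that meet $T$. The *blocks* of $T$ are the intersections of $T$ with the districts of this restricted graph. □

An edge from $u$ to $v$ is *possibly directed* if it has no arrowhead at $u$. It is *weak* if it is possibly directed and is not a visible edge of $\mathcal P$.

Let $A$ be the set of nodes of $V\setminus X$ with a possibly directed path to $Y$ that avoids $X$. It includes $Y$. If no weak edge leads from $X$ into a block of $A$, that block is a union of whole buckets.

**Definition 2.4** (Reducible block). A block $\Lambda$ of $A$ is *reducible* if both conditions hold:

1. No weak edge leads from $X$ into $\Lambda$.
2. There is no *hedge* for $\Lambda$. A hedge is a union of buckets $H\supsetneq\Lambda$, connected in the bucket graph, in which every bucket outside $\Lambda$ has a child in $H$. □

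These are the two kinds of obstruction known from single-domain identification [8], applied here to one block at a time.

### 2.3 The characterization

**Theorem 1** (Transportability from an S-PAG). Under the setup of Section 1.1 and the two assumptions above, the following are equivalent.

1. $P^t(y\mid do(x))$ is transportable from $\mathcal P$.
2. It is transportable in every diagram of the class.
3. For every block $\Lambda$ of $A$, either $\operatorname{src}(\Lambda)\cap E_X\ne\emptyset$, or $\operatorname{src}(\Lambda)\neq\emptyset$ and $\Lambda$ is reducible.

If these fail, two models of a single member agree on the data and disagree on the query. Their distributions $(P^e)_{e\in E}$ can be chosen faithful to that member. □

Here *faithful* means having only the conditional independences and pairwise conditional invariances that the diagram implies.

**Example 2.** A source randomizes $X$, the target is observed, and $\mathcal P$ is

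$X$ ∘–∘ $Z$ ∘→ $Y$ ← $S$.

The blocks of $A$ are $\{Z\}$ and $\{Y\}$. The first has an experimental source. The second is reducible and has the target as its source. The effect is
$$P^t(y\mid do(x))=\sum_zP^{\rm source}(z\mid do(x))\,P^t(y\mid z).$$
Neither domain suffices alone, and the direction of the edge between $X$ and $Z$ is unknown. The class also has members with $Z\leftrightarrow Y$, in which $P^t(y\mid z)$ is not a c-factor. The formula remains valid in them. □

**Example 3.** With the same kinds of data, let the true diagram be $S\to X\to Y$ with $X\leftrightarrow Y$. Given this diagram, the source effect transports unchanged. However, an inducing path makes $S$ adjacent to $Y$ in $\mathcal P$, and the edge from $X$ to $Y$ is weak. The effect is not transportable from $\mathcal P$. □

## 3 Transporting Effects From Multiple Domains

The algorithm computes one factor for each block of $A$. Its subroutine applies Tian and Pearl's reduction [14] to the bucket graph.

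**Algorithm 1: S-TR**

**Input:** $\mathcal P$, the sets $\operatorname{src}(v)$, $E_X$, $X$, $Y$. **Output:** a formula or FAIL.

1. For each block $\Lambda$ of $A$:
   - If there is $e\in\operatorname{src}(\Lambda)\cap E_X$, set $q_\Lambda=\prod_{B:\,B\cap\Lambda\ne\emptyset}P^e(B\cap A\mid V_{<B}\cap A,\ do(x))$.
   - Otherwise, if there is $e\in\operatorname{src}(\Lambda)$ and no weak edge from $X$ into $\Lambda$, set $q_\Lambda=\text{Reduce}(\Lambda,P^e)$.
   - Otherwise, FAIL.
2. Return $\sum_{A\setminus Y}\prod_\Lambda q_\Lambda$, with variables outside $A\cup X$ set arbitrarily.

**Reduce**$(\Lambda,P)$

1. Let $F$ be the block of $V$ containing $\Lambda$, and set $q=\prod_{B\subseteq F}P(B\mid V_{<B})$.
2. While $F\neq\Lambda$:
   - Choose a bucket $B_0\subseteq F\setminus\Lambda$ with no child bucket in $F$. If there is none, FAIL.
   - Set $q'=\sum_{B_0}q$. This is a distribution of $F\setminus B_0$ for each value of the other variables.
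   - Replace $F$ by the block of $F\setminus B_0$ containing $\Lambda$, and set $q=\prod_{B\subseteq F}q'(B\mid\text{earlier buckets})$.
3. Return $q$.

**Theorem 2** (S-TR soundness and completeness). Under the conditions of Theorem 1, S-TR runs in time polynomial in its input. It fails exactly when the query is not transportable from $\mathcal P$. Otherwise its output, a circuit of sums, products and quotients, equals the query in every model of every member. □

### 3.1 Transporting soft experiments

Example 3 shows that learning the diagram can have a cost. We now take $X=\emptyset$, so that the task is to predict a regime that was never observed.

Call $\sigma\in\mathcal K$ *resolved* if every member of $\mathcal K$ that agrees with $\sigma$ on $E$ contains $\sigma$.

**Theorem 3** (No loss for soft experiments). Let $(G,\rho)$ be the true diagram, and suppose that $\rho_C$ is resolved for every connected set $C$. The following are equivalent.

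1. $P^t(y)$ is transportable from $\mathcal P$.
2. $P^t(y)$ is transportable in $(G,\rho)$.
3. For every district $D$ of $G[An(Y)]$, some $e\in E$ has $(e,t)\in\rho_D$.

The hypothesis holds in every factorial design in which each domain has observational data and each intervention is applied alone in at least one domain. □

In such designs, knowing the graph, the intervention targets and the domain differences would make no further prediction of this kind identifiable.

**Corollary 1** (Combinations of interventions). For $m>r$, there is a design of at most $\lceil 2^{r+1}(r+1)\ln(2m)\rceil$ regimes on $m$ binary factors with the following property. If at most $r$ factors act on each district of the unknown diagram, then $P^t(V)$ is transportable from $\mathcal P$ for all $2^m$ regimes $t$. □

**Corollary 2** (An ancestral domain). Let $E$ be the leaves and $t$ the root of a complete binary tree of depth $h$. Fix $G$, and let $k$ be the size of its largest district. Suppose that each mechanism changes on each branch independently with probability $p\in(0,1)$. As $h\to\infty$, the probability that $P^t(V)$ is transportable from $\mathcal P$ stays bounded away from zero if $(1-p)^k>1/2$. Otherwise it tends to zero. □

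### 3.2 Limited experiments

Theorem 1 covers sources in which every experiment is available, as in [3, 4]. In the model of [5], source $e$ can instead intervene on the subsets of a given set $Z_e$.

**Theorem 4** (Hardness). With limited experiments, deciding transportability from an S-PAG is coNP-hard. This holds even when the target is observed and no S-node has an edge. □

## 4 Conclusions

When sources either randomize the treatment or run no hard experiment, transportability from a learned S-PAG has an exact polynomial-time solution under latent confounding. Together with Ψ-FCI, this leads from distributions to a transport formula without a given causal diagram.

Completeness is relative to the class that $\mathcal P$ represents. Known intervention targets, or further constraints read from the hard experiments, may shrink that class. S-TR then remains sound, but we do not claim that it remains complete. We have not characterized conditional effects, and for limited experiments we prove only hardness.

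## Appendix

### A.1 Proofs

#### A.1.1 Background results

A collider path or walk is *inducing* if each interior node is an ancestor of an endpoint. We use four published facts.

**(B1)** Two nodes are adjacent in the MAG of a graph exactly when an inducing path, or equivalently an inducing walk, joins them. The MAG preserves ancestry. An edge with an arrowhead at $b$ comes from an inducing path into $b$ [16].

**(B2)** If $u\to v$ is in the MAG of a graph, and some inducing path between $u$ and $v$ is into $u$, then the edge is invisible [18].

**(B3)** Two MAGs are Markov equivalent exactly when they have the same adjacencies and the same minimal collider paths. A collider path is minimal if no proper subsequence is a collider path with the same endpoints [19]. Equivalent MAGs also agree on collider status for unshielded triples and for paths that are discriminating in both [17].

**(B4)** In a PAG, $a\,{*}\!\!\to b$ ∘–∘ $c$ implies $a\,{*}\!\!\to c$. The ∘–∘ edges form a chordal graph. Turning every ∘→ into →, and orienting the ∘–∘ edges acyclically without unshielded colliders, gives a MAG of the class [17].

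Call the MAGs obtained in (B4) *canonical*. Their bidirected edges are exactly those of the PAG. By chordality, any prescribed node can be made first in the orientation of its bucket.

#### A.1.2 Structure of the S-PAG

**Proof of Lemma 1.** Let $N$ be the district of $v$ in $G[An(v)]$. By (B1), $S^{ef}$ is adjacent to $v$ exactly when it points into $N$. Hence $\pi_v$ is the restriction of $\rho_N$ to $E$. Since $\rho_N\in\mathcal K$,
$$\pi_v\subseteq\kappa_v\subseteq\rho_N\subseteq\rho_v.$$
In particular, $\kappa_v$ restricts to $\pi_v$. The augmented graph of $(M[V],\kappa)$ is therefore $M$. □

**Lemma 2** (Buckets). Fact (B4) holds for $\mathcal P$. Moreover:

(a) If a node has an edge into one node of a bucket, it has an edge into all of them. Either all these edges are bidirected or none is.

(b) All edges inside a bucket are ∘–∘, the bucket graph is acyclic, and $\operatorname{src}$ is constant on each bucket.

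*Proof.* Give every S-node two new parents that have no other neighbours. Apart from the new edges, the only new collider paths are the unshielded colliders at the S-nodes. By (B3), equivalent S-MAGs stay equivalent.

In any MAG equivalent to such an enlarged graph, the unshielded triples force every edge between an S-node and $V$ to leave the S-node. Deleting the new nodes then gives the S-MAG of a member, by (B3) and Lemma 1. So $\mathcal P$ is an ordinary PAG with the new nodes deleted, and (B4) applies to it.

(a) The first claim follows from (B4). Suppose that $a\leftrightarrow b$ and $b$ ∘–∘ $b'$, while the edge from $a$ into $b'$ is not bidirected. A canonical MAG with $b'$ first then has $a\to b'\to b$ and $a\leftrightarrow b$, so it is not ancestral.

(b) An edge $a\,{*}\!\!\to b$ inside a bucket would propagate by (B4) to a ∘–∘ neighbour of $a$, which is impossible. By (a), a directed cycle of buckets would give a directed cycle in a canonical MAG. Applying (a) to the S-nodes shows that $\pi_v$ is constant on buckets. □

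**Lemma 3** (Invisible edges). Let $u\to v$ be invisible in a MAG $M$.

(a) If $w\to u$, then $w\to v$.

(b) If $w\leftrightarrow u$, then either $w\leftrightarrow v$, or $w\to v$ and this edge is invisible.

(c) If $\Delta\ni u$ is connected in $M$ and $v$ has no bidirected edge to $\Delta$, then every node of $\Delta$ is a parent of $v$.

(d) Adding $u\leftrightarrow v$ to $M$ gives a graph whose MAG is $M$.

*Proof.* In (a) and (b), $w$ is adjacent to $v$ by invisibility. Ancestrality gives (a), and excludes $v\to w$ in (b). Suppose that $w\to v$ were visible. Cut its witnessing path at $u$ if it contains $u$, and otherwise extend it by $w\leftrightarrow u$. This makes $u\to v$ visible, a contradiction. Repeating (b) along $\Delta$ gives (c).

Part (d) is essentially in [18]. Ancestry is unchanged. Take an inducing path from $a$ to $b$ that crosses the new edge from $u$ to $v$. Move back from $u$ until reaching either $a$ or a node with a bidirected edge to $v$ in $M$. By (a) and (b), the node reached has an edge into $v$ in $M$. Using this edge as a shortcut gives an inducing path in $M$, so $a$ and $b$ are already adjacent. □

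Applying (a) to the S-nodes gives $\pi_v\subseteq\pi_u$. Hence, in the S-MAG of any member,
$$u\to v\text{ invisible}\quad\Longrightarrow\quad\operatorname{src}(v)\subseteq\operatorname{src}(u).\tag{1}$$

An edge that is invisible in some member's S-MAG is weak in $\mathcal P$. The following converse is known for ordinary PAGs [21].

**Lemma 4** (Weak edges). A weak edge from $u$ to $v$ is invisible in every canonical MAG $M$ in which $u$ is first in its bucket.

*Proof.* Otherwise take a shortest witnessing path $z,c_1,\dots,c_k=u$ in $M$. The edges $c_i\leftrightarrow c_{i+1}$ belong to $\mathcal P$. The edge between $z$ and $c_1$ is not ∘–∘ in $\mathcal P$. For $k=1$, this is because $u$ is first. For $k>1$, Lemma 2(a) would give $z\leftrightarrow c_2$ and a shorter witness. So all arrowheads at the $c_i$ on this path belong to $\mathcal P$.

We show by induction that $c_i\to v$ in every MAG of the class. The path $z,c_1,\dots,c_i,v$ is an unshielded triple for $i=1$. For $i>1$, it is discriminating in every such MAG by the induction hypothesis. Since $c_i$ is a non-collider on it in $M$, (B3) gives $c_i\to v$ in all of them. Thus $u\to v$ is visible in $\mathcal P$, a contradiction. □

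The next lemma lets us ignore non-canonical members. Its first step is the construction of a loyal equivalent graph [20].

**Lemma 5** (Reduction). Let $G$ be the augmented graph of a member. Directed edges can be added to $G$ so that its MAG becomes canonical.

*Proof.* Let $N$ be the MAG of $G$. Orient each bucket along a topological order of $N$. Two earlier neighbours of a node in its bucket both have arrowheads at that node in $N$. They must be adjacent, since unshielded colliders are marked in $\mathcal P$. This orientation therefore defines a canonical MAG $M$, which contains all directed edges of $N$.

Add the directed edges of $M$ to $G$, obtaining $G'$. Then $G'$ and $M$ have the same directed edges, and inducing paths of $G$ remain inducing. It remains to show that the endpoints $a,b$ of an inducing path of $G'$ are adjacent in $M$.

A directed edge $c\to d$ of $M$ has an arrowhead at $d$ in $N$. By (B1), consecutive nodes of the path are therefore joined by inducing walks of $G$, and these walks are into every interior node of the path. Take a shortest subsequence from $a$ to $b$ with this property.

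If an interior node were an ancestor in $G$ of one of its two neighbours, the two walks could be concatenated and the node dropped. Hence the subsequence is a collider path in $N$. By (B3), a further subsequence is a collider path in $M$. Its interior nodes are ancestors of $a$ or $b$ in $M$, so maximality makes $a$ and $b$ adjacent. □

**Lemma 6** (Connected sets). Let $G$ have MAG $M$, and let $C$ be connected in $G$. Let $v$ be the last node of $C$ in a topological order, and let $\Delta$ be the district of $v$ in $M[C]$. Then every node of $C\setminus\Delta$ has an invisible edge into $\Delta$.

*Proof.* Write $u\approx d$ if a bidirected inducing walk of $G$ joins $u$ and $d$. Suppose that $u\in C\setminus\Delta$, $d\in\Delta$ and $u\approx d$. The edge between them in $M$ is not bidirected, so it is directed, and it is invisible by (B2). If it were $d\to u$, Lemma 3(c) would give $v\to u$, although $v$ is last. So it is $u\to d$.

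Now follow any bidirected path of $G[C]$ from $v$. We show that each node on it is in $\Delta$ or is $\approx$ to a node of $\Delta$. Let $w\notin\Delta$ follow $u$ on the path. If $u\in\Delta$, then $w\approx u$. Otherwise $u\approx d$ and $u\to d$ for some $d\in\Delta$. All nodes of the walk from $u$ to $d$ are then ancestors of $d$, so $w\approx d$. □

#### A.1.3 Soundness of S-TR

Fix a model of any member. By Lemma 5, we may regard it as a model of a graph $G$ whose S-MAG $M$ is canonical. Refine the bucket order to a topological order of $G$.

**Step 1: expansion over connected sets.** In any regime, $Q[C]\ge Q[V]>0$. Define the Möbius transform
$$m(C)=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\log Q[C'],\qquad\text{so that}\qquad\log Q[T]=\sum_{C\subseteq T}m(C).$$
If $C$ splits into two nonempty parts with no bidirected edge between them, then $\log Q[C']$ is a sum of one term for each part, and $m(C)=0$. So only connected sets contribute.

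For $T\subseteq V$ and a bucket $B$, put
$$k^T_B=\frac{Q[T\cap(V_{<B}\cup B)]}{Q[T\cap V_{<B}]}.$$
This is the conditional distribution of $B\cap T$ given the earlier buckets under $Q[T]$. It does not depend on later buckets. For a union $F$ of blocks of $T$, let $q^T_F$ be the product of the $k_B^T$ over the buckets meeting $F$. Then
$$\log q^T_F=\sum\{m(C):C\subseteq T\text{ connected, with last node in }F\}.\tag{2}$$
The bidirected edges of $M$ belong to $\mathcal P$. Lemma 6 therefore shows that
$$\text{each node of each set }C\text{ in (2) lies in }F\text{ or has an invisible edge into }F.\tag{3}$$

**Step 2: invariance.** Every parent of $A$ in $V$ lies in $A\cup X$. Hence
$$P^t(y\mid do(x))=\sum_{A\setminus Y}Q^t[A]=\sum_{A\setminus Y}\prod_\Lambda q^A_\Lambda,$$
with the factors evaluated in regime $t$.

Let $e\in\operatorname{src}(\Lambda)$. By (1), (3) and Lemma 1, the regimes $e$ and $t$ share all mechanisms of every set $C$ contributing to $q^A_\Lambda$. Since $m(C)$ depends only on those mechanisms, $q^A_\Lambda$ is the same in $e$ and $t$. If $e\in E_X$, it is exactly the product computed in the first branch of S-TR.

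**Step 3: removing a bucket.** Let $T$ be a union of buckets, and let $F$ be a block of $T$ with at least two buckets. Let $B_0\subseteq F$ have no child bucket in $F$. We claim that
$$\sum_{B_0}q^T_F=q^{T\setminus B_0}_{F\setminus B_0}.\tag{4}$$

By Lemma 2(a), $F$ is connected in $M$. Let $U$ be the set of nodes of $T\setminus F$ with an invisible edge into $F$. No bidirected edge of $M$ joins $U$ to $F$.

Consider a connected set $C\subseteq F\cup U$ that meets $F$. If its last node were in $U$, the set $\Delta$ of Lemma 6 would lie in $U$. Some node of $F$ would then have an invisible edge into some $u\in U$. By Lemma 3(c), all of $F$ would be parents of $u$. This is impossible, because $u$ has a child in $F$.

Together with (3), this shows that the sets in (2) are exactly the connected subsets of $F\cup U$ that meet $F$. Hence
$$q^T_F=Q[F\cup U]/Q[U].$$

No node $b\in B_0$ has a child $u\in U$. Otherwise Lemma 3(a) would make $b$ a parent of a node of $F$ in a later bucket. So $Q[U]$ does not depend on $B_0$, and
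$$\sum_{B_0}q^T_F=Q[(F\setminus B_0)\cup U]/Q[U].$$
The logarithm of the right side is the sum (2) over the sets that avoid $B_0$. This proves (4).

**Step 4: correctness of Reduce.** Let $T$ be $V$ minus the buckets summed out so far. We show that $F$ is always a block of $T$ and that $q=q^T_F$. This holds initially. After a removal, (4) expresses $q'$ as a product of the conditionals $k_B^{T\setminus B_0}$. Summing in reverse bucket order shows that these are the conditionals of $q'$. So the update preserves the claim.

Reduce therefore returns $q^T_\Lambda$. Let $U^*$ be the set of nodes of $V\setminus\Lambda$ with an invisible edge into $\Lambda$.

- No weak edge leads from $X$ into $\Lambda$, so $U^*\subseteq A$.
- No removed bucket has a child in $\Lambda$, so $U^*\subseteq T$.

By (3), the sums (2) for $q^T_\Lambda$ and $q^A_\Lambda$ both range over the connected subsets of $\Lambda\cup U^*$ with last node in $\Lambda$. Thus $q^T_\Lambda=q^A_\Lambda$, and Step 2 completes the proof. □

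#### A.1.4 Completeness and proof of Theorems 1 and 2

The next lemma adapts the parity construction of [15]. The models must be positive and must respect the sharing of mechanisms among the sources.

**Lemma 7** (Counterexamples). In a diagram $(G,\rho)$, let $D$ be a connected set of ancestors of $Y$ in $G[V\setminus X]$. Let $R=\{e\in E:(e,t)\in\rho_D\}$. Suppose that one of the following holds.

(a) $R=\emptyset$.

(b) $R\cap E_X=\emptyset$, and some connected set $H\supsetneq D$ meets $X$, with every node of $H\setminus D$ having a child in $H$.

Then two positive faithful models of $(G,\rho)$ agree on the data and disagree on the query.

*Proof.* All sums of bits are modulo 2. A *noise bit* is an independent bit equal to 1 with probability $1/4$. In case (a), put $H=D$.

Extend a bidirected spanning tree of $D$ to one of $H$, and place a fair latent bit on each tree edge. Each node of $H\setminus D$ *selects* one child in $H$. Model $j\in\{0,1\}$ gives each variable $v$ a first bit $b_v$.

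- Outside $H$, it is an independent fair bit.
- For $w\in H\setminus D$, it is the sum of the tree bits at $w$ and the first bits of the nodes selecting $w$.
- For $d\in D$, in regimes not related to $t$ by $\rho_d$, it is an independent fair bit.
- For $d\in D$, in the other regimes, it is the sum of $js_d$, a noise bit, and the bits of the tree edges at $d$ inside $D$.

In case (a), $s_d=1$ for one fixed $d$ and $s_d=0$ for the others. In case (b), $s_d$ is the sum of the remaining tree bits at $d$ and the first bits of the nodes selecting $d$. Put $s=\sum_ds_d$. These mechanisms respect $\rho$, and no first bit outside $D$ depends on one inside $D$.

The tree bits inside $D$ have the following effect, conditionally on the remaining latent bits and the first bits outside $D$. If all of $D$ follows the last rule, then $b_D$ is uniform given its parity, and this parity is $js$ plus noise. If only a proper subset of $D$ follows that rule, the bits of that subset are independent and fair. So the two models agree in every regime outside $R$, under every intervention.

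In case (b), suppose that there is no hard intervention. Summing the equations over $H\setminus D$ gives $s=0$. So the models also agree on the data from $R$.

Now apply $do(x)$ in regime $t$. In case (a), the parity of $D$ has opposite biases in the two models. In case (b), let $H'$ consist of $D$ and the nodes whose chain of selections reaches $D$ without containing a node of $X$. Summing the equations over $H'\setminus D$ shows that $s$ is a constant plus the bits of the tree edges leaving $H'$. There is such an edge, because $H$ meets $X$. So the parity is fair in model 1 and biased in model 0.

To carry this difference to $Y$, give each variable a second bit. Each ancestor of $Y$ in $G[V\setminus X]$, other than the nodes of $Y$, chooses one child among these ancestors. The second bit of such an ancestor $v$, including $v\in Y$, is the sum of:

- the second bits of the nodes choosing $v$;
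- the bit $b_v$, if $v\in D$;
- a noise bit.

All other second bits are fair. These rules are the same in both models, so the data still agree. The second bits of $Y$ sum to the parity of $D$ plus independent biased noise, so the queries differ.

The first bits of $H\setminus D$ are an invertible linear function of the tree bits outside $D$, and so are uniform. The noise bits then give positivity.

Finally, consider an independence or invariance that the diagram does not imply. Meek's theorem [22] says that almost all discrete parameters of a DAG are faithful. Apply it to the graph with its latent variables and the one relevant S-node, if any. This gives a positive model of $(G,\rho)$ that violates the statement. Append these finitely many models as independent coordinates, identically for $j=0$ and $j=1$. The resulting models are faithful. □

**Proof of Theorems 1 and 2.** Consider a block $\Lambda$ with no weak edge from $X$. If Reduce fails, its current set $F$ is a hedge. Conversely, a hedge stays inside $F$ throughout the run, so Reduce fails whenever one exists. Hence S-TR succeeds exactly under condition 3.

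Buckets, blocks, visibility and $A$ are found by graph searches, and Reduce takes at most $|V|$ rounds. So the running time and the circuit size are polynomial.

Section A.1.3 proves that 3 implies 1, and 1 trivially implies 2. It remains to show that 2 fails when a block $\Lambda$ violates 3.

Call a node of $A$ an *exit* if it lies in $Y$ or has a possibly directed edge to a node of $A$ in another bucket. Every node of $A$ reaches an exit of its own bucket by ∘–∘ edges inside $A$. By Lemma 2(a), an exit outside $Y$ points to every node of some later bucket meeting $A$, including that bucket's exits. Hence every exit is an ancestor of $Y$ in $M[A]$, for every canonical $M$.

Let $D$ contain one exit from each bucket meeting $\Lambda$. By Lemma 2, $D$ is connected in every canonical MAG, and $\operatorname{src}(D)=\operatorname{src}(\Lambda)$. We use the relations $\kappa$, so the set $R$ of Lemma 7 is $\operatorname{src}(\Lambda)$. This set misses $E_X$.

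*Case 1: $\operatorname{src}(\Lambda)=\emptyset$.* Apply Lemma 7(a) to $(M[V],\kappa)$ for any canonical $M$.

*Case 2: a weak edge leads from $u\in X$ to $v\in\Lambda$.* Let $B$ be the bucket of $v$.

- If $u\notin B$, take a shortest path in $A\cap B$ from $v$ to an exit. Choose $M$ with $u$ and $v$ first in their buckets.
- If $u\in B$, take a shortest path from $u$ to an exit whose other nodes lie in $A\cap B$. Rename its second node $v$, and choose $M$ with $u$ first.

The path is chordless and starts at the first node of $B$. Since the orientation has no unshielded colliders, the path is directed in $M$. So $v$ is an ancestor of $Y$ in $M[A]$, and we let it represent $B$ in $D$.

By Lemma 4, $u\to v$ is invisible. By Lemmas 1 and 3(d), adding $u\leftrightarrow v$ to $(M[V],\kappa)$ gives a member of the class. Apply Lemma 7(b) to it with $H=D\cup\{u\}$.

*Case 3: there is no such weak edge, and $\Lambda$ has a hedge.* Take any canonical $M$. From each bucket of the hedge outside $\Lambda$, choose a node with a child in a later bucket of the hedge. Let $H$ consist of these nodes and $D$.

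By Lemma 2(a), $H$ is connected and every node of $H\setminus D$ has a child in $H$. If $H$ missed $X$, it would lie in $A$ and hence in the block $\Lambda$, which is false. So Lemma 7(b) applies to $(M[V],\kappa)$. □

#### A.1.5 Proof of Theorem 3 and its corollaries

**Proof of Theorem 3.** Statement 1 trivially implies 2, and Lemma 7(a) shows that 2 implies 3.

Assume 3, and order $An(Y)$ topologically in $G$. For $v\in An(Y)$, let $W_v$ be its predecessors and let $C_v$ be its district in $G[W_v\cup\{v\}]$. Choose $e(v)\in E$ related to $t$ by $\rho_{C_v}$. In the true augmented graph, $S^{ef}$ is separated from $v$ by $W_v$ and the other S-nodes exactly when $(e,f)\in\rho_{C_v}$.

Let $(G',\rho')$ be any member. Let $N$ be the set of nodes $u$ such that a new root pointing to $u$ would be m-connected to $v$ given $W_v$ in $G'$. In this member, the same separation holds exactly when $(e,f)\in\rho'_N$. By Markov equivalence, $\rho'_N$ and $\rho_{C_v}$ agree on $E$.

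Since $\rho_{C_v}$ is resolved, $\rho'_N$ relates $e(v)$ to $t$. A root marking the differences between these two regimes is thus separated from $v$ by $W_v$ in $G'$. Consequently, every model of every member satisfies
$$P^t(y)=\sum_{An(Y)\setminus Y}\ \prod_{v\in An(Y)}P^{e(v)}(v\mid W_v),$$
where $An(Y)$ and $W_v$ are those of $G$. This proves 1.

In the stated factorial designs, any two levels of a factor occur in two observed regimes that differ only in that factor. A product relation is therefore determined by its restriction to $E$, and so it is resolved. □

**Proof of Corollary 1.** Draw the stated number of regimes independently and uniformly. There are at most $(2m)^{r+1}$ assignments to $r+1$ factors. By a union bound, with positive probability all of them occur. Fix such a design.

For connected $C$, the relation $\rho_C$ is agreement on a set of at most $r$ factors. For any other factor, two observed regimes agree on this set and differ on that factor. So $\rho_C$ is resolved. Every assignment to the set also occurs, which gives statement 3 of Theorem 3 for $Y=V$. □

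**Proof of Corollary 2.** We use the percolation argument of [23]. For a district $D$, a branch preserves all mechanisms of $D$ with probability $(1-p)^{|D|}$. These events are independent across branches and districts.

If $(1-p)^k\le1/2$, the root's cluster for a largest district is almost surely finite. The probability that it reaches a leaf tends to zero, and Lemma 7(a) applies whenever it does not.

Otherwise every district gives a supercritical branching process. With probability bounded away from zero, each cluster then reaches leaves on both sides of the root. On this event, for every connected $C$, the $\rho_C$-class of $t$ contains two such leaves. Any member of $\mathcal K$ that relates them also relates them to $t$. So $\rho_C$ is resolved, and Theorem 3 applies. □

#### A.1.6 Proof of Theorem 4

We reduce from deciding whether a formula in disjunctive normal form on $n\ge2$ variables is a tautology.

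For each variable, create a triple $z_i^0\leftarrow a_i\to z_i^1$. Join any two nodes in different triples by a bidirected edge. This graph is a MAG. Its minimal collider paths with at least two edges are the paths $z_i^0\leftrightarrow c\leftrightarrow z_i^1$ with $c$ outside triple $i$. So throughout its class, edges between triples are bidirected and $a_i$ is a non-collider within its triple. Its PAG has $z_i^0$ ∘–∘ $a_i$ ∘–∘ $z_i^1$.

Create one source $e$ per term. Put $z_i^b\in Z_e$ unless the term requires variable $i$ to equal $1-b$. The target is observed without experiments, and all S-nodes are isolated. The query is $P(a\mid do(z))$, where $a$ lists all the $a_i$ and $z$ lists all the $z_i^b$.

*Suppose that the formula is a tautology.* In any member, the set $J$ of $z$-nodes that are ancestors of $a$ contains at most one node per triple. Hence $J\subseteq Z_e$ for some $e$.

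For fixed $a$ and $z$, the function $Z\mapsto P(a\mid do(z_Z))$ depends only on $Z\cap J$. Its Möbius coefficients therefore vanish except on subsets of $J$. The query is the sum of these coefficients over all sets contained in some $Z_e$. Each such coefficient is computable from the data, so this is one formula valid in every member.

*Suppose that an assignment $(b_i)$ falsifies the formula.* Put $w_i=z_i^{b_i}$. Each $Z_e$ omits some $w_i$. Orient each triple as $w_i\to a_i\to z_i^{1-b_i}$, and add $w_i\leftrightarrow a_i$. No inducing path joins $z_i^0$ and $z_i^1$, so this diagram is in the class by (B3).

Put fair latent bits $u_i,u_i'$ on $w_i\leftrightarrow a_i$, and let $w_i=u_i$. Define $s_i=u_i'$ if $w_i=u_i$, and $s_i=0$ otherwise. Put fair bits on a bidirected spanning tree of the $a_i$. In model $j$, let $a_i$ be $s_i$ plus its tree bits, and add $j$ to $a_1$. The remaining $z$-nodes are independent fair bits.

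Every available experiment leaves some $w_i$ untouched, and its bit $u'_i$ masks $j$. The variables not intervened on are then uniform in both models. Under $do(z)$, the $s_i$ are independent noise bits, so
$$\mathbb E(-1)^{\sum_ia_i}=(-1)^j2^{-n}.$$
The query is not transportable. □

### A.2 Comparisons with Other Works

**Known selection diagrams [3–6].** These algorithms transport the c-factors of a given graph. The districts vary within an equivalence class, so the same decomposition cannot be used. Equation (2) assigns every connected set of every member to one block of the S-PAG. The resulting factors need not be c-factors, but they satisfy the marginalization identity (4).

**Identification from a PAG [8, 9].** Taking $E=\{t\}$ and $E_X=\emptyset$ recovers the problem solved in [8]. With several domains, a counterexample must also place the failure of identification on the same block that lacks an experimental source. The exit nodes in Section A.1.4 achieve this.

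**Transport without confounders [10].** Teh treats conditional effects and given domain differences, so neither result contains the other. In that setting, the two ends of an unoriented edge may have disjoint sets of sources, and the members' formulas may then disagree. When the differences are learned, sources are constant on buckets, and they are nested along invisible edges by (1). These two properties allow a single formula despite the latent confounding.
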